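\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cT}{{\mathcal T}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title[A quantitative Heppes theorem with noise]{A quantitative Heppes theorem for discrete distributions with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that one-dimensional projections still distinguish discrete probability measures after noise has been added, with a loss that does not depend on the dimension. For measures on $k$ points at mutual distances at least $1$, and Gaussian noise of standard deviation $\sigma$, the loss in total variation is at most $\exp\bigl(C(\log k+\sigma^2\log^2k)(\log\log k)^8\bigr)$. For $1/\log k\le\sigma\le1$, the exponent is optimal up to a power of $\log\log k$. We also treat other noise distributions and arbitrary alternatives. The main tool is an inequality of Ingham type, valid in every dimension, that uses only frequencies of length $O(\log k\,(\log\log k)^4)$.
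\end{abstract}

\keywords{Cram\'er--Wold theorem, Gaussian mixtures, Heppes theorem, Ingham inequality, Projections, Super-resolution}

\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother
\subjclass[2020]{60E10, 62H15, 62G10, 42B10}

\maketitle

\section{Introduction}

Projection onto a line is the simplest way to reduce the dimension of a data set, and in some experiments it is the only kind of measurement available. One would like to know how much of the difference between two distributions survives it. We study this question for high-dimensional discrete distributions observed with additive noise.

Without noise the situation is well understood. Write $P_H$ for the projection of a measure $P$ onto a subspace $H$, and $d_{TV}$ for the total variation distance. Cram\'er and Wold \cite{CW} proved that the projections onto all lines determine $P$. R\'enyi \cite{Renyi} and Heppes \cite{Heppes} showed that finitely many projections suffice if the support is finite. Fraiman, Moreno and Ransford gave the following quantitative form of this fact \cite[Theorem~2.1]{FMR}.

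\begin{theorem}\label{T:FMR}
Suppose that the probability measure $Q$ on $\RR^d$ is carried by at most $k$ points, and that the subspaces $H_1,\dots,H_{k+1}$ satisfy $H_i^\perp\cap H_j^\perp=\{0\}$ for $i\ne j$. Then every Borel probability measure $P$ on $\RR^d$ satisfies
\[
d_{TV}(P,Q)\le\sum_{j=1}^{k+1}d_{TV}(P_{H_j},Q_{H_j}).
\]
\end{theorem}

They also observed that, when $P$ and $Q$ live on a known finite set, a single line preserves the whole distance. Neither result involves the dimension $d$. At the end of \cite{FMR}, following a suggestion of a referee, they propose extending the theory to discrete distributions with weak noise, such as sums of a discrete vector and an elliptical vector of small variance.

The proofs in \cite{FMR} do not adapt to this setting. They need only that the projected atoms be distinct, whereas noise blurs atoms whose projections are close. The vectors $e_1,\dots,e_k$ of an orthonormal basis are far apart, but every line sends them all into $[-1,1]$. Deconvolution on such a line can amplify errors by a factor exponential in $k$.

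Several related results are known. Noisy discrete measures are mixtures, and a uniqueness theorem for projections of Gaussian and Student mixtures is proved in \cite{FMRmix}. Stable reductions of Gaussian mixtures to lines appear in \cite{MV}, \cite{DWYZ} and \cite{Bui}. These require no separation of the atoms, but they are designed for fixed $k$, and their H\"older exponents degenerate as $k$ grows. In the absence of noise, Wasserstein and sliced Wasserstein distances to an atomic measure are compared in \cite{NWS}. When the full $d$-dimensional data are observed, Regev and Vijayaraghavan \cite{RV} showed that a separation of order $\sigma\sqrt{\log k}$ is the threshold for learning with polynomially many samples. Near that threshold, moments of order $O(\log k)$ suffice (see \cite{DKS,HL,KSS}). However, the standard comparison of a moment tensor of this order with the moments of projections loses a factor $k^{O(\log k)}$.

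In this article we determine the loss, up to powers of $\log\log k$ in the exponent. Let $\Gamma_\sigma$ be the centred Gaussian law with covariance $\sigma^2I$. We show that, for every set of $k$ points in $\RR^d$ at mutual distances at least $1$, there are lines $L_1,\dots,L_k$ such that all probability measures $P,Q$ on that set satisfy
\begin{equation}\label{E:intro}
d_{TV}(P,Q)\le k^{C(1+\sigma^2\log k)(\log\log k)^8}
\sum_{j=1}^k d_{TV}\bigl((P*\Gamma_\sigma)_{L_j},(Q*\Gamma_\sigma)_{L_j}\bigr).
\end{equation}
Here $C$ is an absolute constant, and nothing is assumed about the dimension, the diameter of the set or the sizes of the weights. The loss is thus almost polynomial in $k$ all the way up to the noise level $\sigma\asymp(\log k)^{-1/2}$ at which the unprojected problem itself ceases to be polynomial. Theorem~\ref{T:known} treats general noise. Theorem~\ref{T:arbitrary} allows $P$ to be arbitrary, as in Heppes' theorem, at the cost of an unavoidable factor $d$.

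Both results come from an inequality for exponential sums (Theorem~\ref{T:Ingham}). By a theorem of Ingham \cite{Ingham}, the weights of a measure on a $1$-separated subset of $\RR$ are controlled by its Fourier transform on an interval of fixed length. In $\RR^d$, the classical extension uses a ball of radius of order $d$ (see \cite{KL}), and the super-resolution bound of Huang and Kakade \cite{HK} uses radius of order $\sqrt{d\log k}$. As one may assume $d<k$, the latter gives the dimension-free radius $\sqrt{k\log k}$, the best that we know of with a polynomial constant. We reduce the radius to $O(\log k\,(\log\log k)^4)$, with an almost polynomial constant.

The results on projections are presented in Section~\ref{S:Heppes}, and the inequality for exponential sums is proved in Section~\ref{S:Ingham}. In Section~\ref{S:sharp} we show that the loss, the number of lines and the range of frequencies are all close to optimal. Section~\ref{S:test} gives a goodness-of-fit test that uses one projection of each noisy observation, and applies it to multivariate binary data.

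\section{Heppes' theorem in the presence of noise}\label{S:Heppes}

For probability measures $P,Q$ on $\RR^d$ we put $d_{TV}(P,Q):=\sup_B|P(B)-Q(B)|$, the supremum being over Borel sets, and $\hat P(\xi):=\int e^{i\xi\cdot x}\,dP(x)$. A function $f$ on a finite set is identified with the measure $\sum_xf(x)\delta_x$. All lines pass through the origin. A set is \emph{$\Delta$-separated} if any two of its points are at Euclidean distance at least $\Delta$.

Throughout the article, $k\ge16$ is an upper bound for the number of atoms, and
\[
r_0:=C_0\log k\,(\log\log k)^4,\qquad r:=15r_0,
\]
where $C_0\ge1$ is an absolute constant, to be fixed in Section~\ref{S:Ingham}. The noise is a Borel probability measure $N$ on $\RR^d$. It enters only through the number
\[
\beta:=\min_{|\xi|\le r/\Delta}|\hat N(\xi)|,
\]
which we assume to be positive. For a line $L$, we abbreviate
\[
D_L(P,Q):=d_{TV}\bigl((P*N)_L,(Q*N)_L\bigr).
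\]
If $\xi\in L$, then $e^{i\xi\cdot x}$ depends only on the projection of $x$ onto $L$. Hence
\begin{equation}\label{E:slice}
|\hat P(\xi)-\hat Q(\xi)|\le\frac2\beta\,D_L(P,Q)\qquad(\xi\in L,\ |\xi|\le r/\Delta).
\end{equation}

\subsection{Distributions with pre-determined support}\

\begin{theorem}\label{T:known}
Let $E$ be a $\Delta$-separated subset of $\RR^d$ with at most $k$ points. There exist lines $L_1,\dots,L_k$, not depending on the noise, such that all probability measures $P,Q$ on $E$ satisfy
\[
d_{TV}(P,Q)\le\frac{e^{r}}{\beta}\sum_{j=1}^kD_{L_j}(P,Q).
\]
\end{theorem}

We deduce this from the next result, whose proof occupies Section~\ref{S:Ingham}.

\begin{theorem}\label{T:Ingham}
Let $E$ be a $\Delta$-separated subset of $\RR^d$ with at most $k$ points. Then, for every $f:E\to\CC$,
\[
\sum_{x\in E}|f(x)|\le e^{r_0}\max_{|\xi|\le r_0/\Delta}\Bigl|\sum_{x\in E}f(x)e^{i\xi\cdot x}\Bigr|.
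\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:known}]
Let $m:=|E|$ and $v(\xi):=(e^{i\xi\cdot x})_{x\in E}$. By Theorem~\ref{T:Ingham}, the vectors $v(\xi)$ with $|\xi|\le r_0/\Delta$ span $\CC^E$. Choose $\xi_1,\dots,\xi_m$ in this ball to maximize $|\det(v(\xi_1),\dots,v(\xi_m))|$. By Cramer's rule, for each $\xi$ in the ball we have $v(\xi)=\sum_jc_jv(\xi_j)$ with $|c_j|\le1$. Let $L_j$ be a line containing $\xi_j$, and choose $L_j$ arbitrarily for $j>m$. Theorem~\ref{T:Ingham} and \eqref{E:slice} give
\[
2d_{TV}(P,Q)\le e^{r_0}\sum_{j=1}^m|\hat P(\xi_j)-\hat Q(\xi_j)|
\le\frac{2e^{r_0}}\beta\sum_{j=1}^mD_{L_j}(P,Q).\qedhere
\]
\end{proof}

\subsection{Arbitrary alternatives}\

If $P$ is unrestricted, then $d_{TV}(P,Q)$ cannot be controlled, because a tiny shift of the atoms is almost invisible through continuous noise. We use instead the transport cost
\[
c_\Delta(P,Q):=\inf\Bigl\{\EE\min\bigl(1,|X-Y|^2/\Delta^2\bigr):X\sim P,\ Y\sim Q\Bigr\}.
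\]
It equals $d_{TV}(P,Q)$ whenever $P$ and $Q$ are carried by a common $\Delta$-separated set, of any cardinality.

\begin{theorem}\label{T:arbitrary}
Let $Q$ be a probability measure on a $\Delta$-separated set $E\subset\RR^d$ with at most $k$ points. Then every Borel probability measure $P$ on $\RR^d$ satisfies
\[
c_\Delta(P,Q)\le\frac{d\,e^{r}}{\beta}\,\sup_LD_L(P,Q),
\]
where the supremum is over all lines.
\end{theorem}

By \eqref{E:slice}, this follows at once from the next lemma, which will be used again in Section~\ref{S:test}.

\begin{lemma}\label{L:tests}
With $E$ as above, there are complex measures $\nu_0,\dots,\nu_k$ on the ball $\{|\xi|\le r/\Delta\}$, each of total variation at most $1$, such that, for all $P,Q$ as above,
\[
c_\Delta(P,Q)\le\frac{d\,e^r}2\max_{0\le j\le k}\Bigl|\int(\hat P-\hat Q)\,d\nu_j\Bigr|.
\]
The integrals on the right are real.
\end{lemma}

\begin{proof}
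By scaling, assume that $\Delta=1$. Put $W:=e^{r_0}$, so that $W\ge k\ge16$ and $W\ge r_0^2$. Say that a function has \emph{band} $R$ and \emph{weight} $A$ if it equals $\int e^{i\xi\cdot z}\,d\nu(\xi)$ for some measure $\nu$ on $\{|\xi|\le R\}$ of total variation at most $A$.

The convex hull of the vectors $\omega v(\xi)$ with $|\omega|=W$ and $|\xi|\le r_0$ is compact. By Theorem~\ref{T:Ingham} and the separation theorem, it contains every vector of $\CC^E$ whose entries have modulus at most $1$. Taking real parts, we obtain for each $x\in E$ a real function $\ell_x$ of band $r_0$ and weight $W$ that equals $1$ at $x$ and vanishes on $E\setminus\{x\}$.

The function $h(z):=1-d^{-1}\sum_{i=1}^d(\sin z_i)/z_i$ has band $1$ and weight $2$. Since $1-(\sin\tau)/\tau\ge\min(1,\tau^2)/7$ for all real $\tau$, we have $h(z)\ge\min(1,|z|^2)/(7d)$. Define
\[
\Phi(z):=\Bigl(1-\sum_{x\in E}\ell_x(z)\Bigr)^2+\sum_{x\in E}\ell_x(z)^2h(z-x),
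\qquad G_x:=3\ell_x^2-2\ell_x^3.
\]
These functions have band $3r_0$. Their weights are $(1+kW)^2+2kW^2$ and $5W^3$ respectively, both at most $W^5$. Let $\epsilon$ be the largest value of $|\int g\,d(P-Q)|$ as $g$ ranges over $\Phi$ and the $G_x$.

Let $p(z)$ be a point of $E$ nearest to $z$, chosen measurably, and put $\rho(z):=\min(1,|z-p(z)|)$. The numbers $1-\sum_x\ell_x(z)$ and $\ell_x(z)$ $(x\in E)$ add up to $1$, so their squares add up to at least $1/(k+1)$. Hence $\Phi\ge\rho^2/(7d(k+1))$. As $\Phi$ vanishes on $E$, it follows that
\begin{equation}\label{E:near}
\int\rho^2\,dP\le7d(k+1)\epsilon\le dW^2\epsilon.
\end{equation}

On $E$, the function $G_x$ is the indicator of $x$ and its gradient is zero. Moreover $|G_x|\le5W^3$, and its second directional derivatives are bounded by $45r_0^2W^3$. Thus
\[
|G_x(z)-G_x(p(z))|\le23r_0^2W^3\rho(z)^2\le W^6\rho(z)^2.
\]
Let $P'$ be the image of $P$ under $p$. Integrating and using \eqref{E:near}, we get $|P'(\{x\})-Q(\{x\})|\le\epsilon+dW^8\epsilon$, so $d_{TV}(P',Q)\le dW^9\epsilon$. Couple $Z\sim P$ with $p(Z)$, and then couple $p(Z)$ optimally with $Q$. This gives
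\[
c_1(P,Q)\le\int\rho^2\,dP+d_{TV}(P',Q)\le2dW^9\epsilon.
\]
Take for $\nu_j$ the measures representing $W^{-5}\Phi$ and the $W^{-5}G_x$, together with zero measures if $|E|<k$. Since $2W^{14}\le e^r/2$, the lemma follows.
\end{proof}

\begin{remark}
If $P$ is also carried by at most $k$ points, in arbitrary positions, then we can work in the span of the two supports. The factor $d$ may then be replaced by $\min(d,2k)$.
\end{remark}

\subsection{Elliptical noise}\

Let $\Sigma$ be a positive semi-definite matrix with eigenvalues at most $\sigma^2$. If $N$ is Gaussian with covariance $\Sigma$, then $\beta\ge\exp(-\sigma^2r^2/(2\Delta^2))$, and Theorem~\ref{T:known} gives \eqref{E:intro}. More generally, let $N$ be the law of $\sqrt V\,G$, where $G$ is centred Gaussian with covariance $\Sigma$, and $V\ge0$ is independent of $G$ with median at most $1$. Then $\hat N(\xi)=\EE\exp(-V\xi^T\Sigma\xi/2)$, so the same bound holds with an extra factor $1/2$. After scaling, this covers the multivariate Student, Laplace and elliptical stable laws. Heavier tails may allow more noise. For the Cauchy law $\hat N(\xi)=\exp(-\sqrt{\xi^T\Sigma\xi})$ we have $\beta\ge e^{-\sigma r/\Delta}$, so the loss stays almost polynomial up to $\sigma=\Delta$.

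\section{A dimension-free inequality for exponential sums}\label{S:Ingham}

\subsection{Notation}\

In this section we prove Theorem~\ref{T:Ingham}. By scaling, we take $E$ to be $1$-separated. For $R\ge0$, let $\cT(R)$ be the set of finite sums
\[
\psi(x)=\sum_jc_je^{i\xi_j\cdot x}\quad\text{with}\quad|\xi_j|\le R,\quad\sum_j|c_j|\le e^R.
\]
This set is convex and balanced, and $\cT(R)\cdot\cT(R')\subset\cT(R+R')$. Clearly
\begin{equation}\label{E:test}
\Bigl|\sum_{x\in E}f(x)\psi(x)\Bigr|\le e^R\max_{|\xi|\le R}|\hat f(\xi)|\qquad(\psi\in\cT(R)).
\end{equation}
We shall find $\psi$ such that one term of the sum on the left is large and dominates the rest. We do not try to prescribe which term it is. Progress is measured by
\[
H_q(f):=\log\sum_{x\in E}\Bigl(\frac{|f(x)|}{\|f\|_\infty}\Bigr)^q\qquad(q>0,\ f\ne0),
\]
which always lies between $0$ and $\log k$. The basic step lowers $H_q$ by any desired factor, at the price of tripling $q$.

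\begin{proposition}\label{P:step}
There is an absolute constant $C_1$ with the following property. Let $t\ge1$ be an integer, let $s\ge s'\ge21$, and let $f:E\to\CC$ be a non-zero function with $H_{1/t}(f)\le s$. Then there exists
\[
\Psi\in\cT\bigl(C_1t\,s^3(s')^{-2}\log s\bigr)
\]
such that $\|\Psi f\|_\infty=\|f\|_\infty$ and $H_{3/t}(\Psi f)\le s'$.
\end{proposition}

The plan of isolating some heavy atom by a cheap test has a precedent in the partial identification method of Wigderson and Yehudayoff \cite{WY}. That method works with coordinates of the Boolean cube and loses a factor $k^{O(\log k)}$.

\subsection{Almost triangular systems}\

The geometry of $\RR^d$ enters through the following lemma. Its proof adapts Seymour's region-growing argument \cite{Seymour} to caps cut off by hyperplanes, in the spirit of the metric Ramsey theorems of \cite{BLMN} and the separating trees of \cite{MeV}.

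\begin{lemma}\label{L:triangular}
Let $\ell\ge1$ and $0<\delta\le1/2$, and let $h\ge1$ be an integer. Let $Y\subset\RR^d$ be a non-empty $1$-separated set with $|Y|\le e^\ell$. Then there are $n\ge|Y|^{1-\delta}$ distinct points $y_1,\dots,y_n\in Y$ and functions $\chi_1,\dots,\chi_n$ such that
\[
\chi_i(y_i)=1,\qquad|\chi_i(y_l)|\le e^{-h}\quad(l>i).
\]
Each $\chi_i$ is a finite sum $\sum_jc_je^{i\xi_j\cdot x}$ with $\sum_j|c_j|\le1$ and $|\xi_j|\le1300\,h\,\delta^{-1}\log(2\ell)$.
\end{lemma}

\begin{proof}
Put $\alpha:=1-\delta$, $T:=\lceil\delta^{-1}\log(2\ell)\rceil$ and $A:=96\pi Th$. Note that $\alpha^T\le1/(2\ell)$. If $|Y|=1$, take $\chi_1=1$. Otherwise $Y$ has diameter $D\ge1$, and we prove the lemma by induction on $|Y|$ with the sharper bound $|\xi_j|\le A(2-1/D)$.

Choose $a,b\in Y$ with $|a-b|=D$, and put $u:=(a-b)/D$ and $\tau(x):=u\cdot(a-x)$. For $x\in Y$, expanding the inequality $|x-b|^2\le D^2$ gives
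\begin{equation}\label{E:cap}
|x-a|^2\le2D\tau(x).
\end{equation}
In particular $\tau\ge0$ on $Y$. Exchanging $a$ and $b$ replaces $\tau$ by $D-\tau$. Hence also $\tau\le D$, and we may assume that at most half the points of $Y$ satisfy $\tau\le D/32$.

For $0\le i\le T$, let $Y_i:=\{x\in Y:\tau(x)\le iD/(32T)\}$ and $p_i:=|Y_i|/|Y|$. Then $p_0\ge e^{-\ell}$ and $p_T\le1/2$. There is an $i<T$ with $p_{i+1}\le p_i^\alpha$, since otherwise $p_T>p_0^{\alpha^T}\ge e^{-1/2}$. For this $i$, set $Y':=Y_i$ and $Y'':=Y\setminus Y_{i+1}$. These sets are disjoint and non-empty, and
\[
|Y'|^\alpha+|Y''|^\alpha\ge\bigl(p_{i+1}+(1-p_{i+1})\bigr)|Y|^\alpha=|Y|^\alpha.
\]
By \eqref{E:cap}, the set $Y'$ lies within distance $D/4$ of $a$, so its diameter is at most $D/2$.

Apply the induction hypothesis to $Y'$ and $Y''$, and list the points selected in $Y'$ before those selected in $Y''$. Keep the functions attached to the points of $Y''$. Multiply the function attached to each selected $y\in Y'$ by
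\[
\kappa\Bigl(\frac{\pi\,u\cdot(y-x)}D\Bigr)^h,\qquad\text{where}\quad
\kappa(\omega):=\frac1{96T}\sum_{j=0}^{96T-1}e^{ij\omega}.
\]
This factor equals $1$ at $x=y$. The moduli of its coefficients add up to $1$, and its frequencies have length at most $A/D$. If $x\in Y''$, then the argument $\omega=\pi(\tau(x)-\tau(y))/D$ lies in $[\pi/(32T),\pi]$, so
\[
|\kappa(\omega)|\le\frac1{96T\sin(\omega/2)}\le\frac\pi{96T\omega}\le\frac13.
\]
The system is therefore almost triangular, as required.

It remains to check the frequencies. For $Y''$ the bound is inherited, because its diameter is at most $D$. If $|Y'|\ge2$, then the new frequencies have length at most $A(2-2/D)+A/D=A(2-1/D)$. If $|Y'|=1$, then their length is at most $A/D\le A(2-1/D)$.
\end{proof}

\subsection{The concentration step}\

We now prove Proposition~\ref{P:step}. For each point we record how large a normalized multiplier can make it, and we enlarge the class of multipliers until these numbers almost stop growing. At that stage, a comparison of determinants yields a multiplier that is large at one point and small at most others. Choosing a scale at which a monotone quantity stalls, in order to exploit a determinant, is a device familiar from \cite{Kleiner}.

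\begin{proof}[Proof of Proposition~\ref{P:step}]
Assume that $\|f\|_\infty=1$. Set
\[
w:=|f|^{1/t},\qquad\eta:=s'/21,\qquad R:=10^6s^2\eta^{-1}\log s.
\]
Then $\max w=1$, $\sum_xw(x)\le e^s$ and $1\le\eta\le s$. For a function $\psi$, put
\[
\|\psi\|^2:=e^{-s}\sum_{x\in E}w(x)|\psi(x)|^2.
\]

\emph{Step 1: choice of a scale.} For integers $j\ge0$ and $x\in E$, define
\[
\theta_j(x):=w(x)\sup\bigl\{|\psi(x)|:\psi\in\cT(jR),\ \|\psi\|\le1\bigr\}.
\]
The choice $\psi=1$ shows that $\theta_j\ge w$. In the other direction, $\theta_j^2\le e^sw$, so
\begin{equation}\label{E:theta}
\theta_j\le e^{s/2},\qquad\sum_{x\in E}\theta_j(x)^2\le e^{2s}.
\end{equation}
Let $\theta_j^*(1)\ge\theta_j^*(2)\ge\cdots$ be the values of $\theta_j$, listed with multiplicity, and let
\[
\Theta_j:=\max_l\,l\,\theta_j^*(l)^{5/2}.
\]
By the bounds above, $1\le\Theta_j\le e^{3s}$ for all $j$. So there is a $j\le3s/\eta$ such that $\Theta_{j+1}\le e^\eta\Theta_j$. Fix this $j$, and write $\Theta_j=M\lambda^{5/2}$, where $\lambda=\theta_j^*(M)$. Since $M\lambda^{5/2}\ge1$ and $M\lambda^2\le e^{2s}$, we have
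\begin{equation}\label{E:lambda}
\lambda\ge e^{-4s},\qquad M\le e^{10s}.
\end{equation}

\emph{Step 2: a space of multipliers.} Apply Lemma~\ref{L:triangular} to a set of $M$ points at which $\theta_j\ge\lambda$, with $\ell:=10s$, $\delta:=\eta/(10s)$ and $h:=\lceil17s\rceil$. We obtain points $y_1,\dots,y_n$ with $e^{-\eta}M\le n\le M$, and functions $\chi_i\in\cT(R/2)$ with $|\chi_i|\le1$. For each $i$, choose $\phi_i\in\cT(jR)$ such that $\|\phi_i\|\le1$ and $w(y_i)|\phi_i(y_i)|\ge\lambda/2$. For $c\in\CC^n$ and $x\in E$, define
\[
\psi_c:=\sum_{i=1}^nc_i\chi_i\phi_i,\qquad p_x(c):=w(x)\psi_c(x),\qquad A(c):=|c|^2+\|\psi_c\|^2.
\]
Thus $p_x$ is a linear form and $A$ is a positive definite Hermitian form. The diagonal entries of $A$ are at most $2$, so $\det A\le2^n$ by Hadamard's inequality.

If $A(c)\le1$, then $\|\psi_c\|\le1$ and $\sum_i|c_i|\le\sqrt n\le e^{5s}$, so that $\psi_c\in\cT((j+1)R)$. Writing $g:=\theta_{j+1}/\lambda$, we deduce that
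\begin{equation}\label{E:px}
|p_x(c)|\le\lambda g(x)A(c)^{1/2}\qquad(x\in E,\ c\in\CC^n).
\end{equation}
Enumerate $E$ as $x_1,x_2,\dots$ in decreasing order of $g$. By the choice of $j$, we have $l\,g(x_l)^{5/2}\le e^\eta M\le e^{2\eta}n$, and hence
\begin{equation}\label{E:g}
g(x_l)^3\le e^{3\eta}(n/l)^{6/5}.
\end{equation}

\emph{Step 3: a second Hermitian form.} Let
\[
B(c):=A(c)+\lambda^{-2}\sum_{x\in E}g(x)|p_x(c)|^2.
\]
By \eqref{E:px},
\begin{equation}\label{E:cubes}
B(c)\le1\quad\Longrightarrow\quad\sum_{x\in E}|p_x(c)|^3\le\lambda\sum_{x\in E}g(x)|p_x(c)|^2\le\lambda^3.
\end{equation}
We estimate the determinant of $B$. In an $A$-orthonormal basis, $B$ has matrix $I+\sum_lv_lv_l^*$, where $|v_l|^2\le g(x_l)^3$ by \eqref{E:px}. According to \eqref{E:g}, we have $\sum_{l>n}|v_l|^2\le5ne^{3\eta}$. The arithmetic--geometric mean inequality therefore gives
\[
\det\Bigl(I+\sum_{l>n}v_lv_l^*\Bigr)\le(6e^{3\eta})^n.
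\]
Adding $vv^*$ to a matrix $S\ge I$ multiplies its determinant by $1+v^*S^{-1}v\le1+|v|^2$. Since $n^n/n!\le e^n$, the terms with $l\le n$ contribute a factor of at most
\[
\prod_{l=1}^n2e^{3\eta}(n/l)^{6/5}\le(7e^{3\eta})^n.
\]
Returning to the standard basis, we conclude that
\begin{equation}\label{E:detB}
\det B\le(84e^{6\eta})^n\le(10e^{3\eta})^{2n}.
\end{equation}

\emph{Step 4: a large value.} Consider the linear forms
\[
\tilde p_l(c):=w(y_l)\sum_{i\ge l}c_i\chi_i(y_l)\phi_i(y_l)\qquad(1\le l\le n).
\]
Their matrix is triangular, with determinant of modulus at least $(\lambda/2)^n$. In a $B$-orthonormal basis, this determinant has modulus at least $(\lambda e^{-3\eta}/20)^n$, by \eqref{E:detB}. Hadamard's inequality then provides an index $l$ and a vector $c$ such that
\[
B(c)\le1,\qquad|\tilde p_l(c)|\ge\lambda e^{-3\eta}/20.
\]
The forms $p_{y_l}$ and $\tilde p_l$ differ only by the terms with $i<l$, for which $|\chi_i(y_l)|\le e^{-17s}$. By \eqref{E:theta} and \eqref{E:lambda},
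\[
|p_{y_l}(c)-\tilde p_l(c)|\le e^{5s}e^{-17s}e^{s/2}\le e^{-11s}\le\lambda e^{-3\eta}/40.
\]
Consequently $m:=\max_x|p_x(c)|$ satisfies $m\ge\lambda e^{-3\eta}/40\ge e^{-11s}$.

Finally, set $\Psi:=(\psi_c/m)^t$. Then $|\Psi(x)f(x)|=|p_x(c)/m|^t$, so $\|\Psi f\|_\infty=1$. By \eqref{E:cubes},
\[
H_{3/t}(\Psi f)=\log\sum_{x\in E}\frac{|p_x(c)|^3}{m^3}\le9\eta+3\log40\le21\eta=s'.
\]
Also $\Psi\in\cT\bigl(t(j+1)R+11ts\bigr)$ and $j+1\le4s/\eta$, which gives the stated class for $\Psi$.
\end{proof}

\subsection{Iteration}\

The cost of a step is proportional to the current value of $s$. As $s$ falls, we can afford ever larger ratios $s/s'$, so that only $O(\log\log\log k)$ steps are needed.

\begin{proof}[Proof of Theorem~\ref{T:Ingham}]
Assume that $\|f\|_\infty=1$. Put
\[
s_0:=\max(21,\log k),\qquad a_i:=2(3/2)^i-2,\qquad s_i:=\max(21,s_0e^{-a_i}),
\]
and let $n\ge0$ be the first index with $s_n=21$. If $n\ge1$, then $a_{n-1}<\log(s_0/21)$. In all cases $(3/2)^n\le\log s_0$, and so $3^n\le(\log s_0)^3$. Since $2a_{i+1}-3a_i=2$, we have $s_i^3/s_{i+1}^2\le e^2s_0$ for $i<n$.

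Let $t_i:=2\cdot3^{n-i}$ and $f_0:=f$. Then $H_{1/t_0}(f_0)\le\log k\le s_0$. Applying Proposition~\ref{P:step} with $(t,s,s')=(t_i,s_i,s_{i+1})$ for $i=0,\dots,n-1$, we obtain functions $f_{i+1}=\Psi_if_i$ with $\|f_{i+1}\|_\infty=1$ and $H_{1/t_{i+1}}(f_{i+1})\le s_{i+1}$. Thus $f_n=\Psi f$, where $\Psi\in\cT(R_1)$ and
\[
R_1\le C_1e^2s_0\log s_0\sum_{i<n}t_i\le3C_1e^2s_0(\log s_0)^4.
\]
As $t_n=2$, we have $\sum_x|f_n(x)|^{1/2}\le e^{21}$.

Choose $x_0$ with $|f_n(x_0)|=1$, and let $F:=\{y\ne x_0:|f_n(y)|^{1/2}\ge e^{-22}\}$. Then $|F|\le e^{43}$, and the sum of $|f_n|$ outside $F\cup\{x_0\}$ is at most $e^{-1}$. The function
\[
\phi(x):=\prod_{y\in F}\cos\Bigl(\frac\pi2\cdot\frac{(x-x_0)\cdot(y-x_0)}{|y-x_0|^2}\Bigr)
\]
belongs to $\cT(2e^{43})$, is bounded by $1$, equals $1$ at $x_0$ and vanishes on $F$. Hence $|\sum_xf(x)\Psi(x)\phi(x)|\ge1/2$. With $R_2:=R_1+2e^{43}$, inequality \eqref{E:test} now yields
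\[
\sum_{x\in E}|f(x)|\le k\le2ke^{R_2}\max_{|\xi|\le R_2}|\hat f(\xi)|.
\]
If $C_0$ is a large enough absolute constant, then $R_2+\log(2k)\le r_0$ for all $k\ge16$. This completes the proof.
\end{proof}

\section{On the sharpness of the results}\label{S:sharp}

In this section $\Delta=1$ and $N=\Gamma_\sigma$.

\subsection{The size of the loss}\

Let $K(k,\sigma)$ be the smallest constant such that
\[
d_{TV}(P,Q)\le K(k,\sigma)\sup_LD_L(P,Q)
\]
in every dimension, for all $P,Q$ carried by a common $1$-separated set of at most $k$ points.

\begin{theorem}\label{T:sharp}
There are absolute constants $c,C>0$ such that, for all large $k$ and all $\sigma$ with $1/\log k\le\sigma\le1$,
\[
\frac{c}{(\log\log k)^2}\le\frac{\log K(k,\sigma)}{\log k+\sigma^2\log^2k}\le C(\log\log k)^8.
\]
\end{theorem}

For the lower bound we match moments, as in \cite{RV}. The first lemma is standard.

\begin{lemma}\label{L:moments}
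Let $P,Q$ be probability measures on a ball $\{|x|\le\rho\}$ having the same moments of all degrees less than an integer $J\ge1$. If $\sigma^2\ge e^3\rho^2/J$, then $d_{TV}(P*\Gamma_\sigma,Q*\Gamma_\sigma)\le2e^{-J}$.
\end{lemma}

\begin{proof}
Let $\mu:=P-Q$, and let $\gamma$ be the density of $\Gamma_\sigma$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\int|\mu*\gamma|\Bigr)^2\le\int\frac{(\mu*\gamma)^2}\gamma
=\iint e^{x\cdot y/\sigma^2}\,d\mu(x)\,d\mu(y)
\le4\sum_{j\ge J}\frac{(\rho/\sigma)^{2j}}{j!}.
\]
As $j!\ge(J/e)^j$ for $j\ge J$, the right-hand side is at most $4\sum_{j\ge J}e^{-2j}\le5e^{-2J}$.
\end{proof}

\begin{lemma}\label{L:packing}
Given integers $m,n\ge1$, there are mutually singular probability measures $P,Q$ on a $1$-separated set of at most $(13m)^n$ points of $\RR^n$ such that:
\begin{itemize}
\item[(a)] $d_{TV}(P*\Gamma_\sigma,Q*\Gamma_\sigma)\le2e^{-mn}$ whenever $\sigma^2\ge724m/n$;
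\item[(b)] $|\hat P(\xi)-\hat Q(\xi)|\le2e^{-mn}$ whenever $|\xi|\le n/45$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $E$ be a maximal $1$-separated subset of $\{|x|\le6m\}$. Comparing volumes gives $(6m)^n\le|E|\le(13m)^n$. The polynomials of degree less than $J:=mn$ form a space of dimension at most $(e(m+1))^n<(6m)^n$. So some non-zero real function on $E$ annihilates them all. Let $P,Q$ be its normalized positive and negative parts. Part (a) is then Lemma~\ref{L:moments}. For (b), Taylor's formula gives
\[
|\hat P(\xi)-\hat Q(\xi)|\le2(6m|\xi|)^J/J!\le2(6e/45)^J\le2e^{-J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
Theorem~\ref{T:known} gives $\log K(k,\sigma)\le\log k+r+\sigma^2r^2/2$, which is the upper bound.

For the lower bound, first take $Q=\delta_0$ and $P$ uniform on $\{\pm e_1,\dots,\pm e_d\}$. Every projection of $P$ onto a line has mean $0$ and variance $1/d$. The one-dimensional Gaussian density satisfies $\int|\gamma''|\le2/\sigma^2$, so Taylor's formula yields
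\begin{equation}\label{E:cross}
D_L(P,Q)\le\frac1{2d\sigma^2}\quad\text{for every line }L.
\end{equation}
With $d:=\lfloor(k-1)/2\rfloor$, this shows that $K(k,\sigma)\ge(k-2)\sigma^2\ge\sqrt k$ for large $k$.

Next, let $n:=\lfloor\log k/\log\log k\rfloor$ and $m:=\lfloor\sigma^2n/724\rfloor$. Then $(13m)^n\le k$. If $m\ge1$, then Lemma~\ref{L:packing}(a) gives $\log K(k,\sigma)\ge mn-1$, and for $m=0$ this is trivial. Thus $\log K(k,\sigma)\ge\sigma^2n^2/724-n-1$. For large $k$ we have $n+1\le\frac12\log k\le\log K(k,\sigma)$, so $\log K(k,\sigma)\ge\sigma^2n^2/1448$. The two lower bounds together prove the theorem.
\end{proof}

\begin{remark}
In the example leading to \eqref{E:cross}, $Q$ has one atom and $c_1(P,Q)=1$. Hence the factor $d$ in Theorem~\ref{T:arbitrary} cannot be replaced by $o(d)$.
\end{remark}

\subsection{The number of lines}\

Without noise, one line suffices when the support is known \cite[Proposition~2.3]{FMR}. With noise, almost $k$ lines may be needed. Let $E=\{e_1,\dots,e_k\}$, with $k$ large, and let $1/\log k\le\sigma\le1$ and $J:=\lceil\log^3k\rceil$. Fix any family of fewer than $k/J$ lines. Equality of the moments of degree less than $J$ on all these lines amounts to fewer than $k$ linear conditions. So it holds for some mutually singular pair $P,Q$ on $E$. By Lemma~\ref{L:moments}, we then have $D_L(P,Q)\le2\exp(-\log^3k)$ on every line of the family, which is incompatible with \eqref{E:intro}.

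\subsection{The range of frequencies}\

Take $n:=\lfloor\log k/(3\log\log k)\rfloor$ and $m:=\lfloor\log^2k\rfloor$ in Lemma~\ref{L:packing}(b). For large $k$ we have $(13m)^n\le k$. It follows that, if the radius $r_0$ in Theorem~\ref{T:Ingham} were lowered to $\log k/(140\log\log k)$, then the constant would have to be at least $\exp\bigl((\log k)^{3-o(1)}\bigr)$. The radius is therefore optimal up to a power of $\log\log k$.

\section{Testing from noisy projections}\label{S:test}

\subsection{The one-sample problem}\

Let $Z_1,Z_2,\dots$ be independent with law $P*N$, where $N$ is known. Suppose that we may choose one line for each $Z_i$, and that we observe only the projection of $Z_i$ onto this line. We wish to test the hypothesis $P=Q$, where $Q$ is carried by a $\Delta$-separated set of at most $k$ points.

\begin{proposition}\label{P:test}
Let $\epsilon,\alpha\in(0,1)$, and put
\[
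m:=\Bigl\lceil\frac{8d^2e^{2r}}{\beta^2\epsilon^2}\log\frac{2(k+1)}\alpha\Bigr\rceil.
\]
There is a test using $(k+1)m$ observations, with the lines drawn in advance, that has level at most $\alpha$, and power at least $1-\alpha$ against every Borel probability measure $P$ with $c_\Delta(P,Q)\ge\epsilon$.
\end{proposition}

\begin{proof}
Write the measures of Lemma~\ref{L:tests} as $d\nu_j=\omega_j\,d\mu_j$, where $\mu_j$ is a probability measure on $\{|\xi|\le r/\Delta\}$ and $|\omega_j|\le1$. Assign $m$ observations to each $j$. For each such observation $Z$, draw $\xi\sim\mu_j$ independently, project $Z$ onto a line containing $\xi$, and compute
\[
U:=\operatorname{Re}\Bigl[\omega_j(\xi)\Bigl(\frac{e^{i\xi\cdot Z}}{\hat N(\xi)}-\hat Q(\xi)\Bigr)\Bigr].
\]
Then $|U|\le2/\beta$ and $\EE U=\int(\hat P-\hat Q)\,d\nu_j$. Let $\bar U_j$ be the average in group $j$, and reject if $|\bar U_j|\ge\tau:=\epsilon/(de^r)$ for some $j$.

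By Hoeffding's inequality \cite{Hoeffding}, with probability at least $1-2(k+1)\exp(-m\tau^2\beta^2/8)\ge1-\alpha$, every $\bar U_j$ differs from its mean by less than $\tau$. Under the null hypothesis all the means vanish. If $c_\Delta(P,Q)\ge\epsilon$, then one of them has modulus at least $2\tau$, by Lemma~\ref{L:tests}.
\end{proof}

\subsection{Multivariate binary data}\

The cube $\{0,1\}^d$ is $1$-separated, so $c_1=d_{TV}$ for multivariate Bernoulli distributions. Suppose that the null distribution charges at most $k$ patterns, and that each coordinate is read with an independent Gaussian error of known variance at most $1/\log k$. Then Proposition~\ref{P:test} tests it against all multivariate Bernoulli distributions at total variation distance at least $\epsilon$, using
\[
d^2\,k^{O((\log\log k)^8)}\,\epsilon^{-2}\log(2/\alpha)
\]
scalar measurements. The alternative may have any dependence structure and full support.

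\section{Conclusions}

We have extended the quantitative Heppes theorem of \cite{FMR} to discrete distributions with additive noise. For a known separated support of $k$ points, $k$ lines control the total variation distance, with a constant independent of the dimension. For Gaussian noise with $\Delta/\log k\le\sigma\le\Delta$, the logarithm of the best constant is determined up to powers of $\log\log k$. The same method handles arbitrary alternatives, and it identifies, to the same precision, the range of frequencies needed to resolve $k$ separated points in a space of any dimension.

We have not been able to remove the factors $\log\log k$. It remains open whether Theorem~\ref{T:Ingham} holds with $r_0=O(\log k)$, which would make the loss polynomial in $k$ for $\sigma\le\Delta/\sqrt{\log k}$. Our absolute constants are very large, so the results describe rates of growth and do not give practical sample sizes. It would also be useful to have an efficient algorithm for finding the lines.

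\end{document}
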